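# Hebbian dreaming for small structured datasets: the critical load of every diffuse source

Claude

*Autonomous unpublished manuscript*

**Keywords:** Hebbian learning; sleeping phenomena; structured data; energy barriers; Hopfield model

## Abstract

The Learning and Dreaming network is a Hopfield model that infers hidden archetypes from labelled noisy examples and reshapes its couplings during sleep. Its theory assumes independent, unbiased pixels, although it is tested on images. We analyse it rigorously for archetypes drawn independently from any *diffuse* law, meaning that every macroscopic set of pixels has macroscopic min-entropy. The pixels may otherwise be arbitrarily dependent.

We identify a critical load $\alpha_c>0$, at which the spectrum of the archetype correlation matrix acquires an atom at zero. Below $\alpha_c$, a finite sleeping time and $O(r^{-2})$ examples of quality $r$ per archetype, irrespective of network size, place every archetype in an energy well of extensive depth. Unseen draws from the source lie extensively higher. Above $\alpha_c$, this separation does not survive the limit of long sleep and accurate data.

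The critical load is at least the min-entropy of the source in bits per pixel. It equals one for Gibbs measures with bounded local fields and for the Gaussian hidden-manifold model with extensive latent dimension. At sufficiently small positive load, the neural dynamics also reconstructs the archetypes from fresh examples of any fixed quality.

## 1. Introduction

Does sleep let a network learn from few examples when the data are structured? Agliari et al. (2024) combined supervised Hebbian learning (Alemanno et al., 2023) with the dreaming kernel (Fachechi, Agliari, & Barra, 2019) into the *Learning and Dreaming* (LaD) network. They found that sleep can shrink the required training set about tenfold. Their calculation assumes replica symmetry and independent unbiased pixels, while their evidence on images is numerical. They single out these two assumptions as the main limitations of the theory.

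Structure is a known difficulty in this field (Mézard, 2023). A bias already destroys the plain Hebbian memory (Amit, Gutfreund, & Sompolinsky, 1987). Correlated patterns have been treated one ensemble at a time, including Markov chains (Löwe, 1998), Ising chains (De Marzo & Iannelli, 2022) and random features (Negri et al., 2023). A dreaming-type algorithm for biased patterns is studied by Doi, Ohzeki, and Ricci-Tersenghi (2026). Recent random-duality analyses of dreaming and of learning from examples keep the archetypes structureless (Stojnic, 2026a, 2026b).

The closest general result is classical. The projection rule, which is the infinite-sleep limit on perfect data, makes linearly independent patterns fixed points (Personnaz, Guyon, & Dreyfus, 1985; Kanter & Sompolinsky, 1987). This does not provide an extensive energy barrier in the sense of Newman (1988), and such a barrier is what protects a memory from noise in the examples and in the neurons.

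Here we prove that extensive barriers exist for every source satisfying one entropy condition, up to a load that we characterize exactly. We use no replica ansatz. The main idea is a resampling argument: an inexpensive escape from a memory would create an almost linear dependence in a slightly larger sample of archetypes.

Section 2 defines the model, Section 3 describes the consequences for dataset saving, and Section 4 states the theorems. Complete proofs are in the Appendix.

## 2. The learning and dreaming network on a structured source

A *source* is a sequence of laws $P_N$ on $\{-1,1\}^N$. The archetypes $\xi^1,\dots,\xi^K$ are independent draws from $P_N$ and form the rows of a $K\times N$ matrix $\xi$. A further independent draw $\xi^0$ is never shown to the network.

We write $|\cdot|$ for the Euclidean norm and $d(\sigma,\sigma')$ for the fraction of sites where two configurations differ. The Mattis overlap is thus $m_\mu=1-2d(\sigma,\xi^\mu)$. An event has *overwhelming probability* if it fails with probability at most $e^{-\gamma N}$, for some $\gamma>0$ and all large $N$.

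**Definition 1.** A source is *diffuse* if for every $\varepsilon\in(0,1]$ there is $f(\varepsilon)>0$ such that, for all large $N$,
$$\mathbb P(\xi^0_i=x_i\text{ for all }i\in S)\le e^{-f(\varepsilon)N}\qquad\text{whenever }|S|\ge\varepsilon N,\ x\in\{-1,1\}^S .$$
Necessarily $f(\varepsilon)\le\varepsilon\log2$. We put $h=f(1)$.

**Definition 2.** Let $n_K(\lambda)$ be the number of eigenvalues of $\xi\xi^\top/N$ in $[0,\lambda]$. A load $\alpha\geq 0$ is *subcritical* if
$$\lim_{\lambda\downarrow0}\limsup_{N\to\infty}\frac1N\,\mathbb E\,n_{\lfloor\alpha N\rfloor}(\lambda)=0 .$$
The *critical load* $\alpha_c$ is the supremum of the subcritical loads.

Interlacing gives $n_K\le n_{K+1}\le n_K+1$, so every $\alpha<\alpha_c$ is subcritical. Also $\alpha_c\le1$, since $\xi$ has rank at most $N$.

The network receives the labelled examples $\eta_i^{\mu,a}=\xi_i^\mu\chi_i^{\mu,a}$, $a=1,\dots,M$. The signs $\chi_i^{\mu,a}$ have mean $r\in(0,1]$ and are independent of each other and of the archetypes. The dataset entropy is $\rho=(1-r^2)/(Mr^2)$.

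**Definition 3** (Agliari et al., 2024). Let $X$ be the matrix with rows $\frac1{Mr\sqrt{1+\rho}}\sum_a\eta^{\mu,a}$. At sleeping time $t$, the couplings and the Cost function are
$$J=(1+t)X^\top\Big(I+\frac tNXX^\top\Big)^{-1}X,\qquad \mathcal E(\sigma)=-\frac1{2N}\sigma^\top J\sigma .$$

At each step of the *sequential dynamics*, a uniformly chosen neuron is resampled from the measure proportional to $e^{-\beta\mathcal E}$, given the other neurons. At $\beta=\infty$, neuron $i$ aligns with $\sum_{j\ne i}J_{ij}\sigma_j$, and $\mathcal E$ never increases.

**Remark 1.** Write $X=(\xi+Z)/\sqrt{1+\rho}$. Given $\xi$, the entries of $Z$ are independent and centred, with variance $\rho$. Put $R=(I+tX^\top X/N)^{-1}$. For $t>0$, Woodbury's identity gives
$$\mathcal E(\sigma)=\frac{1+t}{2t}N\big(\mathcal L(\sigma)-1\big),\tag{1}$$
where the Loss function is
$$\mathcal L(\sigma):=\frac{\sigma^\top R\sigma}N=\min_{c\in\mathbb R^K}\Big\{\frac{|\sigma-(\xi+Z)^\top c|^2}N+\frac{1+\rho}t|c|^2\Big\}.\tag{2}$$
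The reading of $1/t$ as a ridge penalty is due to Agliari et al. (2023). Note that $\sqrt{\mathcal L}$ is a norm on $\mathbb R^N$, bounded by $|\cdot|/\sqrt N$.

The parameters $M,r,t$ do not depend on $N$. They enter our bounds through
$$\Delta=\tilde\rho+\frac1t,\qquad \tilde\rho=\frac1{Mr\operatorname{artanh}r}.$$
Here $\rho\le\tilde\rho\le1/(Mr^2)$, and $\tilde\rho=0$ when $r=1$.

## 3. Consequences for structured datasets

### 3.1. Dataset saving

Agliari et al. start the zero-temperature dynamics at an archetype and ask how many examples keep the overlap above a prescribed level. By Corollary 1 below, for a diffuse source and $\alpha<\alpha_c$, any level below one is kept with finite $t$ and $M=O(r^{-2})$, uniformly in $N$. When $f$ is linear, overlap $1-2\varepsilon$ is guaranteed once $Mr^2$ and $t$ are of order $\varepsilon^{-2}\log^2(1/\varepsilon)$.

Without sleep, no dataset size need suffice. Take independent pixels of mean $m\in(0,1)$ and any positive load. At $t=0$, Hoeffding's inequality shows that all off-diagonal couplings equal $(1+o(1))Km^2/(1+\rho)$ with high probability. The dynamics then carries an archetype to the all-ones configuration, whatever $M$ is. For overlap levels above $m$, sleep therefore reduces the required dataset from infinite to bounded.

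The order $r^{-2}$ is necessary for any learner that outputs the archetypes. Each observed pixel carries at most $r^2$ nats. By Fano's inequality, recovering $\xi^1$ to a sufficiently small Hamming distance requires a number of nats proportional to $hN$.

### 3.2. Phase diagram

Theorems 1 and 2 locate the phase boundary in the regime $\Delta\to0$, taken after $N\to\infty$. Below $\alpha_c$, learnt and unseen archetypes are separated by an energy gap per neuron that stays positive. Above $\alpha_c$, this gap closes for a positive fraction of unseen archetypes. Theorem 3 gives the following values.

| Source | $\alpha_c$ |
|---|---|
| Min-entropy $H$ bits per pixel | at least $H$ |
| Fair bits, each copied onto $\ell$ pixels | $1/\ell$ |
| Gibbs measure with bounded local fields, at any positive temperature | $1$ |
| Any law, followed by independent pixel flips at a fixed rate in $(0,\frac12]$ | $1$ |
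| Gaussian hidden manifold with latent dimension proportional to $N$ | $1$ |

## 4. Analytical results

**Theorem 1.** *Let the source be diffuse. Then $\alpha_c>0$, and for every $\alpha\in(0,\alpha_c)$ there are $\varepsilon_0,b\in(0,1)$ with the following property. Given $\varepsilon\in(0,\varepsilon_0)$, put*
$$\delta=\frac{b\,f(\varepsilon)}{\log(e/f(\varepsilon))}.$$
*If $K\le\alpha N$ and $\Delta\le b\delta^2$, then with overwhelming probability:*

*(i) $\mathcal L(\xi^\mu)\le64\Delta\le\delta^2/16$ for all $1\le\mu\le K$;*

*(ii) $\mathcal L(\sigma)\ge\delta^2$ for every $\sigma\in\{-1,1\}^N$ with $\varepsilon\le d(\sigma,\xi^\mu)\le\varepsilon_0$ for some $1\le\mu\le K$;*

*(iii) $\mathcal L(\xi^0)\ge\delta^2$.*

*Proof.* We show that $\xi$ has least singular value of order $\sqrt N$. Resampling then shows that a sparse sign vector can approach the span of the archetypes only through very small coefficients. Such combinations are too few to match a diffuse archetype on $\varepsilon N$ pixels. See Appendices A.1–A.4. The positivity of $\alpha_c$ follows from Theorem 3(a). □

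**Corollary 1.** *Let the source be diffuse.*

*(a) On the event of Theorem 1, start the dynamics at distance $d\le\delta^2/64$ from $\xi^\mu$. At $\beta=\infty$ it keeps $m_\mu>1-2\varepsilon$ forever. For $\beta\ge3/\delta^2$ it does so for $e^{N/5}$ steps, with probability at least $1-e^{-N/5}$.*

*(b) For every $r_0\in(0,1]$ and $\varepsilon>0$ there are $\alpha_0,\Delta_0,s>0$ such that, if $K\le\alpha_0N$ and $\Delta\le\Delta_0$, the following holds for all $\mu$ with overwhelming probability over the dataset. Started from a fresh example of $\xi^\mu$ of quality $r_0$, the zero-temperature dynamics has $m_\mu>1-2\varepsilon$ at all steps after $sN$, with probability at least $1-\varepsilon$.*

*Proof.* See Appendix A.5. □

**Theorem 2.** *For any source, let $\alpha>\alpha_c$ and $K=\lfloor\alpha N\rfloor$.*

*(a) There is $\theta>0$ such that, whenever $\Delta\le1$,*
$$\limsup_{N\to\infty}\mathbb P\big(\mathcal L(\xi^0)\le4\Delta/\theta\big)\ge\theta .$$
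*Thus property (iii) fails for every $\delta>0$ once $\Delta$ is small enough.*

*(b) If $\alpha_c=1$, property (ii) also fails, for every $\delta>0$ and $0<\varepsilon<\varepsilon_0<1$, once $\Delta$ is small enough.*

*Proof.* See Appendix A.6. □

**Theorem 3.** *The critical load has the following properties.*

*(a) If $P_N(x)\le2^{-HN}$ for all $x$ in a set of probability $1-o(1)$, then $\alpha_c\ge H$.*

*(b) Suppose that each pixel, given the preceding ones, takes each value with probability at least $p>0$. Then the source is diffuse, with $f$ linear, and $\alpha_c=1$.*

*(c) Let $\Sigma=\mathbb E\,\xi^0(\xi^0)^\top$. If $\operatorname{Var}\operatorname{dist}(\xi^0,W)=o(N)$ uniformly over subspaces $W$, then*
$$\alpha_c=\lim_{a\downarrow0}\liminf_{N\to\infty}\frac1N\#\{\text{eigenvalues of }\Sigma\text{ above }a\}.$$

*(d) Let $\xi^0=\operatorname{sign}g$, where $g$ is centred Gaussian with unit variances. Suppose its covariance $\Omega$ satisfies $\|\Omega\|\le\Lambda$ for a constant $\Lambda$, and $\max_{i\ne j}|\Omega_{ij}|\to0$. Then the source is diffuse, with $f$ linear, and $\alpha_c=1$.*

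*Proof.* See Appendix A.7. □

Repeated fair bits show that (a) is sharp, since they span a space of dimension $N/\ell$. Part (d) covers the hidden-manifold model (Goldt et al., 2020) for almost every Gaussian feature matrix with latent dimension proportional to $N$.

**Remark 2.** Total entropy cannot replace diffuseness in Theorem 1. Let half the pixels be independent fair signs. Let the other half form about $\sqrt N$ equal blocks, each constant with an independent fair sign. Then $\alpha_c\ge1/2$.

At any load in $(0,1/2)$, the matrix of block signs has least singular value of order $\sqrt N$ with high probability. Every bounded block-constant vector on the second half is therefore produced by coefficients with $|c|=O(N^{-1/4})$. Both $Z$ and the first half of $\xi$ have norm $O(\sqrt N)$, so by (2) such a vector, extended by zero, has Loss $o(1)$. Flipping the blocks one at a time moves an archetype to distance $1/2$ without crossing an extensive barrier.

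## 5. Conclusions

*On sleep and structure.* Below the critical load, sleep gives every diffuse source stable memories from a bounded number of examples per archetype. The awake network can fail on such sources for every dataset size.

*On one pattern per neuron.* For diffuse sources, the general guarantee is one archetype per bit of min-entropy. The full value $\alpha_c=1$ persists in the standard structured ensembles of Theorem 3, even when their entropy per pixel is very small.

Some questions remain. Our constants are not optimized and do not determine the transition line at fixed $(\rho,t)$. Theorem 2 does not exclude shallow wells above $\alpha_c$, such as those predicted slightly beyond load one (Stojnic, 2026a). Finally, attraction from examples of arbitrary quality is proved only at small positive load.

## Appendix A. Proofs

Throughout, $N$ is large. In A.1–A.4 we have $K\le N$, and $V$ denotes the span of $\xi^1,\dots,\xi^K$.

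### A.1. Elementary tools

**Counting.** For $0<\kappa\le1/2$, put $\omega(\kappa)=\kappa(3+\log(1/\kappa))$. Since $\sum_{z\in\mathbb Z^N}\kappa^{|z|_1}=\big(\frac{1+\kappa}{1-\kappa}\big)^N\le e^{3\kappa N}$,
$$\#\{z\in\mathbb Z^N:|z|_1\le\kappa N\}\le e^{\omega(\kappa)N}.\tag{3}$$

**Small eigenvalues.** For any $K$ and any subspace $W$,
$$n_K(\lambda)\ge K-\dim W-\frac1{\lambda N}\sum_\mu\operatorname{dist}(\xi^\mu,W)^2.\tag{4}$$
Indeed, projecting the rows on $W$ gives a matrix of rank at most $\dim W$. The last term bounds the number of singular values of the remainder above $\sqrt{\lambda N}$, and Weyl's inequality gives (4).

By interlacing, changing one row changes $n_K(\lambda)$ by at most one. McDiarmid's inequality therefore gives
$$\mathbb P\big(n_K(\lambda)\ge\mathbb En_K(\lambda)+x\big)\le e^{-2x^2/K}.\tag{5}$$

**Noise.** A sign $\chi$ of mean $r$ satisfies $\mathbb Ee^{x(\chi-r)}\le\exp(x^2r/(2\operatorname{artanh}r))$ for all real $x$ (Kearns & Saul, 1998; Berend & Kontorovich, 2013). Hence $u^\top Zv$ is sub-Gaussian with variance proxy $\tilde\rho$ for unit vectors $u,v$. A union bound over two $1/4$-nets, each of size at most $9^N$, gives
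$$\mathbb P\big(\|Z\|>8\sqrt{\tilde\rho N}\big)\le81^Ne^{-8N}\le e^{-N}.\tag{6}$$

The norm of $\xi$ itself can be of order $N$, so ordinary nets are unsuitable for it. We use Maurey's random rounding (Pisier, 1981), which Livshyts (2021) applied to least singular values.

**Lemma 1.** *Let $y^\mu$ be vectors of norm at most $\sqrt N$.*

*(a) For $x\in\mathbb R^n$ there are $z_\mu\in\{\lfloor x_\mu\rfloor,\lceil x_\mu\rceil\}$ with $|\sum_\mu(x_\mu-z_\mu)y^\mu|\le\sqrt{nN}/2$.*

*(b) Let $\mathcal N_\kappa=\{z/\sqrt N:z\in\mathbb Z^K,\ |z|_1\le4\kappa N\}$. If $c\in\mathbb R^K$ and $|c|_1\le\kappa\sqrt N$, there is $c'\in\mathcal N_\kappa$, vanishing wherever $c$ does, with*
$$|c-c'|\le2\sqrt\kappa,\qquad\Big|\sum_\mu(c_\mu-c'_\mu)y^\mu\Big|\le2\sqrt{\kappa N}.$$

*Proof.* Round the $x_\mu$ independently and without bias. Then $\mathbb E|z_\mu|=|x_\mu|$, $\operatorname{Var}z_\mu\le\min(1/4,|x_\mu|)$, and
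$$\mathbb E\Big|\sum_\mu(x_\mu-z_\mu)y^\mu\Big|^2\le N\sum_\mu\operatorname{Var}z_\mu .$$
This proves (a). For (b), take $x=\sqrt Nc$ and $c'=z/\sqrt N$. By Markov's inequality, each of the three required bounds fails with probability at most $1/4$. □

### A.2. Anti-concentration from entropy

The Fourier estimates here and in A.3 follow the classical approach to concentration functions (Halász, 1977).

**Lemma 2.** *If $\max_xP_N(x)\le e^{-hN}$, then for every $c\ne0$,*
$$\mathbb P\Big(|\xi^\top c|\le\frac h{20}|c|\sqrt N\Big)\le e^{-h^2N/800}.$$

*Proof.* Assume $|c|=1$.

*One column.* Let $\pi$ be a law on $\{-1,1\}^K$ whose marginals have variances $v_\mu$ and entropies $H_\mu$. Let $\bar\pi$ be the product of these marginals and $v=\sum_\mu c_\mu^2v_\mu\le1$. For a standard normal $g$,
$$\mathbb E_{\bar\pi}e^{-(c\cdot x)^2/2}=\mathbb E_g\mathbb E_{\bar\pi}e^{\mathrm ig\,c\cdot x}\le\mathbb E_g\prod_\mu\big(1-v_\mu\sin^2(gc_\mu)\big)^{1/2}.$$
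With probability above $0.4$ we have $1/2\le|g|\le3/2$, and then $\sin^2(gc_\mu)\ge c_\mu^2/10$. The right side is thus at most $1-0.4(1-e^{-v/20})\le e^{-v/100}$. The Gibbs variational principle and the elementary bound $H_\mu^2\le v_\mu$ give
$$D(\pi\|\bar\pi)+\tfrac12\mathbb E_\pi(c\cdot x)^2\ge\tfrac1{100}\sum_\mu c_\mu^2H_\mu^2,\tag{7}$$
where $D$ is relative entropy.

*All columns.* Let the event in the statement have probability $e^{-L}>0$, and let $Q$ be the law of $\xi$ conditioned on it. Under $Q$, let $\pi_i$ be the conditional law of column $i$ given the earlier columns, with marginal entropies $H_{i\mu}$. Put
$$A_\mu=\sum_i\mathbb E_QH_{i\mu},\qquad \tilde A_\mu=-\mathbb E_Q\log P_N(\xi^\mu)\ge hN .$$
The entropy of row $\mu$ under $Q$ lies between $A_\mu$ and $\tilde A_\mu$. By the chain rule,
$$L=\sum_\mu\tilde A_\mu-H(Q)=\sum_\mu(\tilde A_\mu-A_\mu)+\sum_i\mathbb E_QD(\pi_i\|\bar\pi_i).$$
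All terms on the right are nonnegative. So the last sum is at most $L$, and $A_\mu\ge hN-L$ for every $\mu$.

Sum (7) over the columns and use Jensen's inequality to obtain
$$L+\frac{h^2N}{800}\ge\frac1{100N}\sum_\mu c_\mu^2A_\mu^2\ge\frac N{100}\Big(h-\frac LN\Big)_+^2 .$$
If $L\le hN/2$, this gives $L\ge h^2N/800$. Otherwise the claim is immediate. □

### A.3. The least singular value below the critical load

**Lemma 3.** *Let $K=\lfloor\alpha N\rfloor$ with $\alpha<\alpha_c$, and let $\zeta\in(0,1)$. There are $a,\Lambda>0$ with the following property. Let $U$ be spanned by the eigenvectors of $\Sigma$ with eigenvalue above $\Lambda$, and call a subspace $W$ good if*
$$P_N\{x:\operatorname{dist}(x,W+U)^2\le aN\}\le\zeta .$$
*Then $V$ is good with overwhelming probability.*

*Proof.* Fix $\alpha'\in(\alpha,\alpha_c)$, and put $K'=\lfloor\alpha'N\rfloor$ and $k=K'-K$. Since $\operatorname{tr}\Sigma=N$, we have $\dim U\le N/\Lambda$. Choose $\Lambda$ and $a$ so that $\dim U$ and $\mathbb En_{K'}(2a)$ are both at most $\zeta k/16$.

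Draw $k$ further rows. If $V$ is not good, then with conditional probability at least $1/2$, at least $m=\lceil\zeta k/2\rceil$ of them lie within $\sqrt{aN}$ of $V+U$. Apply (4) to $m$ such rows together with the original $K$. By interlacing,
$$n_{K'}(2a)\ge m/2-\dim U\ge3\zeta k/16 .$$
By (5), this event has exponentially small probability. □

In the next proof, the division of the sphere and the averaging over index sets are adapted from Rudelson and Vershynin (2009), who treat independent entries.

**Proposition 1.** *For a diffuse source and $\alpha<\alpha_c$, there is $b_0>0$ such that, for $K\le\alpha N$,*
$$\mathbb P\Big(\min_{|c|=1}|\xi^\top c|\le b_0\sqrt N\Big)\le e^{-b_0N}.$$

*Proof.* We may take $K=\lfloor\alpha N\rfloor$. Choose $\kappa$ with $2\sqrt\kappa\le h/80$ and $\omega(4\kappa)\le h^2/1600$. Suppose that $|c|=1$ and $|\xi^\top c|\le b_0\sqrt N$, where $b_0\le h/80$.

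*Case 1: $|c|_1\le\kappa\sqrt N$.* Lemma 1(b) gives $c'\in\mathcal N_\kappa$ with $|c'|\ge1/2$ and $|\xi^\top c'|\le h\sqrt N/40$. By Lemma 2 and (3), such a $c'$ exists with probability at most $e^{-h^2N/1600}$.

*Case 2: $|c|_1>\kappa\sqrt N$.* The entries with $\sqrt N|c_\mu|<\kappa/4$ contribute at most $\kappa\sqrt N/4$ to $|c|_1$. So do those with $\sqrt N|c_\mu|>4/\kappa$. With $B=16/\kappa^2$ and $p=\kappa^2/8$, the set
$$F=\{\mu:1\le4\sqrt N|c_\mu|/\kappa\le B\}$$
therefore has at least $pN$ elements.

Apply Lemma 3 with $\zeta=(p/16)^2$. An integer $q$ and a number $\nu\in(0,p/2]$ will be chosen below. Put
$$n=\lfloor\nu N\rfloor,\qquad\mathcal W=\{w\in q^{-1}\mathbb Z:1\le|w|\le B+1\}.$$
For a set $T$ of $n$ indices, let $V_T$ be the span of the rows outside $T$. For $\mu\in T$, let $Y^\mu$ be the projection of $\xi^\mu$ on $(V_T+U)^\perp$. Let $E_T$ be the event that $V_T$ is good and
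$$\Big|\sum_{\mu\in T}w_\mu Y^\mu\Big|\le\frac{\sqrt{nN}}q\tag{8}$$
for some $w\in\mathcal W^T$. We claim that $q,\nu$ can be chosen so that
$$\mathbb P(E_T)\le3(p/8)^n.\tag{9}$$

Condition on the rows outside $T$, with $V_T$ good. The $Y^\mu$ are then independent copies of a vector $Y$, and $\mathbb E(x\cdot Y)^2\le\Lambda|x|^2$ for all $x$. Call $\mu$ *long* if $|Y^\mu|^2>aN$. The probability that fewer than $n/2$ indices are long is at most $2^n\zeta^{n/2}=(p/8)^n$.

Now fix $w\in\mathcal W^T$ and $T'\subset T$ with $|T'|\ge n/2$. For a standard Gaussian vector $g\in\mathbb R^N$ and any $y$,
$$\mathbf 1\{|y|\le\sqrt{nN}/q\}\le e^{n/2}e^{-q^2|y|^2/(2N)}=e^{n/2}\,\mathbb E_ge^{\mathrm iq\,g\cdot y/\sqrt N}.$$
Hence the probability that (8) holds and all of $T'$ is long is at most
$$e^{n/2}\,\mathbb E_g\prod_{\mu\in T'}|\psi_{w_\mu}(g)|,\qquad\psi_x(g)=\mathbb E_Y\big[\mathbf 1\{|Y|^2>aN\}\,e^{\mathrm iqx\,g\cdot Y/\sqrt N}\big].$$

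For $x\in\mathcal W$, the Gaussian mean of $\psi_x$ lies in $[0,u]$, where $u=e^{-q^2a/2}$. Its Lipschitz constant is at most $q(B+1)\sqrt{\Lambda/N}$. Gaussian concentration, applied to the real and imaginary parts, gives
$$\mathbb P_g(|\psi_x|>3u)\le4e^{-\gamma_1N},\qquad\gamma_1=\frac{u^2}{2q^2(B+1)^2\Lambda}.$$
Provided $3u\le1$, summing over $w$ and $T'$ yields
$$\mathbb P(E_T)\le(p/8)^n+\big(2\sqrt e\,|\mathcal W|\big)^n\Big[(3u)^{n/2}+4|\mathcal W|e^{-\gamma_1N}\Big].$$
Since $|\mathcal W|\le2q(B+1)$, we can choose $q$ with $2\sqrt e\,|\mathcal W|\sqrt{3u}\le p/8$. The rate $\gamma_1$ does not depend on $\nu$, so a sufficiently small $\nu$ gives (9).

Finally, take $b_0$ so small that $4b_0N/\kappa\le\sqrt{nN}/(2q)$. Suppose $V$ is good, so that every $V_T$ is good. For $T\subset F$, project $4\sqrt N\,\xi^\top c/\kappa$ on $(V_T+U)^\perp$ and round its coefficients to $q^{-1}\mathbb Z$ by Lemma 1(a). This gives (8).

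Thus $E_T$ holds for a fraction at least $(p/2)^n$ of all sets $T$. By (9) and Markov's inequality, this has probability at most $3\cdot4^{-n}$. Adding the failure probabilities and decreasing $b_0$ completes the proof. □

### A.4. Resampling and the proof of Theorem 1

**Proposition 2.** *For a diffuse source and $K=\lfloor\alpha N\rfloor$ with $\alpha<\alpha_c$, there are $C\ge1$ and $\gamma_2>0$ such that, for every $v\in\mathbb R^N$ and $x>0$,*
$$\mathbb P\big(\exists c:\ |c|>Cx,\ |\xi^\top c-v|\le x\sqrt N\big)\le e^{-\gamma_2N}.$$

*Proof.* Fix $\alpha'\in(\alpha,\alpha_c)$ and take $b_0\le1$ from Proposition 1 at load $\alpha'$. Split the rows into a bounded number $\ell$ of blocks, each of size at most $\lfloor\alpha'N\rfloor-K$. Put $C=2\sqrt\ell/b_0$. If the event occurs, then for some block $T$ it has a witness $c$ with $|c_T|>2x/b_0$. Call this event $E'_T$.

Obtain $\xi'$ from $\xi$ by redrawing the rows in $T$. The two matrices are conditionally independent given the other rows. By Jensen's inequality, both lie in $E'_T$ with probability at least $\mathbb P(E'_T)^2$.

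In that case, let $c,c'$ be the two witnesses. The vector $\xi^\top c-\xi'^\top c'$ has norm at most $2x\sqrt N$. It is a combination of $K+|T|$ independent archetypes whose coefficient vector has norm at least $|c_T|>2x/b_0$. Proposition 1 gives $\mathbb P(E'_T)^2\le e^{-b_0N}$. Summing over the blocks proves the claim. □

*Proof of Theorem 1.* We first take $K=\lfloor\alpha N\rfloor$ and show that, with overwhelming probability,
$$\operatorname{dist}(\sigma,V)>2\delta\sqrt N\quad\text{for all }\sigma\text{ as in (ii), and for }\sigma=\xi^0.\tag{10}$$

Choose $\varepsilon_0\le1/2$ with $\omega(\varepsilon_0)\le\gamma_2/2$, and put $\kappa=2C\delta$. Apply Proposition 2 with $x=2\delta$ to $v=\xi^0$ and to all $v\in\{0,\pm1\}^N$ with at most $\varepsilon_0N$ nonzero entries. By (3), with overwhelming probability every such $v$ within $2\delta\sqrt N$ of $V$ satisfies
$$|v-\xi^\top c|\le\kappa\sqrt N\quad\text{for some }c\text{ with }|c|\le\kappa.\tag{11}$$

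Fix $\mu$. Setting $c_\mu=0$ in (11) adds at most $\kappa\sqrt N$ to the error. Lemma 1(b) then gives $c'\in\mathcal N_\kappa$ with $c'_\mu=0$ and $|v-\xi^\top c'|\le4\sqrt{\kappa N}$. If $z$ is a nearest integer vector to $\xi^\top c'$, then
$$|v-z|_1\le|v-z|^2\le4|v-\xi^\top c'|^2\le64\kappa N .$$
So $v$ belongs to a list $\mathcal S_\mu$ determined by the rows other than $\mu$. By (3),
$$|\mathcal S_\mu|\le e^{(\omega(4\kappa)+\omega(64\kappa))N}\le e^{f(\varepsilon)N/2}.$$
The last inequality holds for $b$ small, uniformly in $\varepsilon$, by the definition of $\delta$.

Suppose that $\varepsilon\le d(\sigma,\xi^\mu)\le\varepsilon_0$ and $\sigma$ violates (10). Then $v=(\xi^\mu-\sigma)/2$ is within $\delta\sqrt N$ of $V$, so it lies in $\mathcal S_\mu$. It agrees with $\xi^\mu$ on its support, which has at least $\varepsilon N$ sites. Since $\xi^\mu$ is independent of $\mathcal S_\mu$, diffuseness bounds the probability that the list contains such a vector by $e^{-f(\varepsilon)N/2}$. Likewise $\mathbb P(\xi^0\in\mathcal S_1)\le e^{-f(\varepsilon)N/2}$. A union bound over $\mu$ proves (10).

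Now assume (10), the lower bound $b_0\sqrt N$ of Proposition 1, and $\|Z\|\le8\sqrt{\tilde\rho N}$. All three persist when rows are deleted, so they cover every $K\le\alpha N$. Decrease $b$ so that $b\le2^{-10}$ and $16\sqrt b\le b_0$.

Taking $c$ to be the $\mu$th basis vector in (2) gives $\mathcal L(\xi^\mu)\le64\tilde\rho+2/t\le64\Delta$, which is (i).

For any configuration $\sigma$, the minimizer in (2) satisfies $|(\xi+Z)^\top c|=|(I-R)\sigma|\le\sqrt N$. Since $\|Z\|\le b_0\sqrt N/2$, it follows that $|c|\le2/b_0$. Therefore
$$\sqrt{\mathcal L(\sigma)}\ge\frac{\operatorname{dist}(\sigma,V)}{\sqrt N}-\frac{16\sqrt\Delta}{b_0}\ge\frac{\operatorname{dist}(\sigma,V)}{\sqrt N}-\delta .$$
Together with (10), this proves (ii) and (iii). □

### A.5. Proof of Corollary 1

(a) The initial state satisfies $\sqrt{\mathcal L}\le\delta/4+2\sqrt d\le\delta/2$. To leave the region $d<\varepsilon$, the dynamics must visit a state with $\mathcal L\ge\delta^2$. By (1), that state is higher in Cost by at least $3\delta^2N/8$, so it is unreachable at $\beta=\infty$.

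For $\beta\ge3/\delta^2$, reversibility bounds the probability of occupying a given such state at a given step by $e^{-9N/8}$. Sum over at most $2^N$ states and $e^{N/5}$ steps.

(b) Apply Theorem 1 at load $\alpha_c/2$, assuming without loss of generality that $\varepsilon<\varepsilon_0$. Fix a dataset satisfying (i) and (ii).

Let $\sigma^k$ be the trajectory. Let $\tau^k$ have the same initial state and update sites, but set each updated site to its value in $\xi^\mu$. Then $\mathbb E\tau^k=r_k\xi^\mu$ with $r_0\le r_k\le1$. The signs $\xi_i^\mu\tau_i^k$ are exchangeable, with pair covariance
$$(1-r_0)^2\big[(1-2/N)^k-(1-1/N)^{2k}\big]\le0 .$$
Hence $\operatorname{Cov}(\tau^k)\preceq2I$.

The matrix $A=I-R$ is a positive multiple of $J$, has rank at most $K$, and satisfies $0\preceq A\preceq I$. The local fields $\phi=(A-\operatorname{diag}A)\sigma^k$ obey
$$\phi-r_k\xi^\mu=-r_kR\xi^\mu+A(\tau^k-r_k\xi^\mu)+A(\sigma^k-\tau^k)-(\operatorname{diag}A)\sigma^k .$$
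Put $e_k=\mathbb E\,d(\sigma^k,\tau^k)$. The four terms have mean squared norms at most $64\Delta N$, $2K$, $4Ne_k$ and $K$, respectively.

An update can create a disagreement only at a site where $|\phi_i-r_k\xi_i^\mu|\ge r_0$. Thus
$$e_{k+1}\le e_k+\frac{16}{r_0^2N}\big(e_k+16\Delta+K/N\big),\qquad e_0=0 .$$
For an integer $s$, it follows that
$$\mathbb E\,d(\sigma^{sN},\xi^\mu)\le e^{-s}+(16\Delta_0+\alpha_0)e^{16s/r_0^2}.$$
Choose $s$, and then $\alpha_0\le\alpha_c/2$ and $\Delta_0\le b\delta^2$, so that this is at most $\varepsilon\delta^2/64$. Markov's inequality and part (a) finish the proof. □

### A.6. Proof of Theorem 2

Put $G_\lambda=I+\xi\xi^\top/(\lambda N)$. Counting eigenvalues and taking a Schur complement give
$$n_K(\lambda)\le2\operatorname{tr}G_\lambda^{-1},\qquad\frac1{(G_\lambda^{-1})_{11}}=1+\min_c\Big\{|c|^2+\frac1{\lambda N}\Big|\xi^1-\sum_{\mu\ge2}c_\mu\xi^\mu\Big|^2\Big\}.\tag{12}$$

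(a) Since $\alpha$ is not subcritical, there is $\theta>0$ with $\limsup\mathbb En_K(\lambda)/K\ge6\theta$ for every $\lambda>0$. Take $\lambda=1/t$. By exchangeability and $(G_\lambda^{-1})_{11}\le1$,
$$\limsup_N\mathbb P\big((G_\lambda^{-1})_{11}\ge\theta\big)\ge2\theta .$$
Replace $\xi^1$ by $\xi^0$ in (12). With the same probability there is a vector $c$, depending only on the archetypes, such that
$$|c|^2+\frac tN|\xi^0-\xi^\top c|^2\le\frac1\theta .$$
Insert it in (2) and average over $Z$. The conditional mean of $\mathcal L(\xi^0)$ is at most $(\rho+2/t)/\theta\le2\Delta/\theta$. Markov's inequality gives the claim.

(b) Deleting rows only increases the Loss (2). Keep $K_1=\lfloor(1-\zeta)N\rfloor$ rows, with $\zeta>0$ small. By subcriticality and (5), some $\lambda>0$ satisfies $n_{K_1}(\lambda)\le\zeta N$ with overwhelming probability.

For small $\Delta$, (6) shows that $X$ then has at least $K_1-\zeta N$ singular values above $\sqrt{\lambda N/8}$. Hence $\operatorname{tr}R/N\le3\zeta+8\Delta/\lambda$.

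Flip a uniformly chosen set of $\lceil\varepsilon N\rceil$ pixels of $\xi^1$. The resulting configuration has mean $m\xi^1$ with $|m|\le1$, and covariance at most $2I$, as in A.5. Its mean Loss is at most
$$\mathcal L(\xi^1)+\frac{2\operatorname{tr}R}N\le64\Delta+6\zeta+\frac{16\Delta}\lambda .$$
This is below $\delta^2$ if first $\zeta$ and then $\Delta$ are small. □

### A.7. Proof of Theorem 3

By (12), a load $\alpha$ is subcritical if, for some $a>0$,
$$\sup_{\dim W\le\alpha N}\mathbb P\big(\operatorname{dist}(\xi^0,W)^2\le aN\big)\to0,\tag{13}$$
since then $\mathbb E(G_\lambda^{-1})_{11}\le\lambda/a+o(1)$.

The next lemma is a robust form of Odlyzko's (1988) observation that a $k$-dimensional subspace contains at most $2^k$ sign vectors.

**Lemma 4.** *For $\kappa\in(0,1/2]$ there is $a>0$ with the following property. Every subspace $W$ admits a set $\mathcal I$ of at least $N-\dim W-\kappa N$ sites and predictors $\varphi_i$, $i\in\mathcal I$, such that every sign vector $x$ with $\operatorname{dist}(x,W)^2\le aN$ satisfies $x_i=\varphi_i(x_1,\dots,x_{i-1})$ at all but at most $\kappa N$ sites of $\mathcal I$.*

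*Proof.* Choose $a$ with $\log(2/\kappa)\le\kappa\log(1+1/a)$. Let $\Pi$ project on $W^\perp$, and factor $\Pi+aI=L^\top L$ with $L$ lower triangular. Then
$$L_{ii}^2\le1+a,\qquad\prod_i\frac{L_{ii}^2}a=\Big(1+\frac1a\Big)^{N-\dim W}.$$
Taking logarithms shows that $\mathcal I=\{i:L_{ii}^2\ge2a/\kappa\}$ has the required size.

Given $x_1,\dots,x_{i-1}$, one value of $x_i$ makes $|(Lx)_i|\ge|L_{ii}|$. Let $\varphi_i$ be the other value. Each wrong prediction on $\mathcal I$ contributes at least $2a/\kappa$ to
$$|Lx|^2=\operatorname{dist}(x,W)^2+aN\le2aN .$$
So there are at most $\kappa N$ wrong predictions. □

(a) Let $\dim W\le\alpha N$. A sign vector within $\sqrt{aN}$ of $W$ is determined by its entries outside $\mathcal I$ and its set of wrong predictions. By (3), there are at most $2^{(\alpha+\kappa)N}e^{\omega(\kappa)N}$ such vectors. For $\alpha<H$ and $\kappa$ small, (13) follows.

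(b) Successive conditioning bounds the probability in Definition 1 by $(1-p)^{|S|}$. The number of wrong predictions in Lemma 4 stochastically dominates a binomial variable with parameters $|\mathcal I|$ and $p$. For $\alpha<1$, choosing $\kappa<p(1-\alpha-\kappa)$ gives (13).

(c) Let $d_*$ be the claimed value. If $\alpha<d_*$, there are $a_0,\nu>0$ such that $\Sigma$ has at least $(\alpha+\nu)N$ eigenvalues above $a_0$. For $\dim W\le\alpha N$,
$$\mathbb E\operatorname{dist}(\xi^0,W)^2=\operatorname{tr}(\Pi\Sigma)\ge a_0\nu N .$$
Chebyshev's inequality now gives (13).

If $\alpha>d_*$, apply (4) to the span of the eigenvectors of $\Sigma$ with eigenvalue above $a$. This gives
$$\limsup_N\frac{\mathbb En_{\lfloor\alpha N\rfloor}(\lambda)}N\ge\alpha-d_*-\frac{\alpha a}\lambda .$$
Letting $a\downarrow0$ shows that $\alpha$ is not subcritical.

(d) Write $g=\Omega^{1/2}z$ with $z$ standard Gaussian. The function $\sum_{i\in S}(|g_i|-x_ig_i)$ is $2\sqrt{\Lambda|S|}$-Lipschitz in $z$ and has mean $\sqrt{2/\pi}\,|S|$. It vanishes when $\xi^0=x$ on $S$. By Gaussian concentration, that event has probability at most $e^{-|S|/(4\pi\Lambda)}$, so the source is diffuse.

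Let $y$ be $g/\kappa$ with its entries clipped to $[-1,1]$. Then $\mathbb E|\xi^0-y|^2\le\kappa N$, and the Gaussian Poincaré inequality gives $\operatorname{Var}\operatorname{dist}(y,W)\le\Lambda/\kappa^2$. Since $\kappa$ is arbitrary, the hypothesis of (c) holds.

Finally, $\Sigma_{ij}=\frac2\pi\arcsin\Omega_{ij}$, so
$$\Big\|\Sigma-\tfrac2\pi\Omega-\big(1-\tfrac2\pi\big)I\Big\|\le\max_i\sum_{j\ne i}|\Omega_{ij}|^3\le\Lambda\max_{i\ne j}|\Omega_{ij}|\to0 .$$
Thus $\Sigma\succeq I/3$ for large $N$, and (c) gives $\alpha_c=1$. □
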